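# The approximation threshold of the multi-item capacitated lot-sizing problem with bounded capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Thizy proved that the multi-item capacitated lot-sizing problem is strongly NP-hard. We determine exactly how well it can be approximated when demands, capacities and capacity absorptions are integers, no capacity exceeds $C$, and the costs are non-negative and may vary by item and period. A classical linearization gives a plan within a factor $C$ of the optimum. We show that, for every fixed $C\ge2$ and $\varepsilon>0$, the factor $(1-\varepsilon)C$ is NP-hard to attain. The reduction is deterministic and applies even if the capacity is constant, all numbers are bounded by a constant, and a small fixed proportion of overtime is free. If NP has no randomized quasi-polynomial algorithms, the factor $C$ remains optimal for capacities as large as $2^{(\log N)^{1-\eta}}$, where $N$ counts items and periods and $\eta>0$ is fixed. We also find the worst-case ratio, for bounded capacities, of every relaxation compared by Chen and Thizy. The Lagrangian relaxation of the demand constraints has ratio exactly $C$, which no polynomial-time bound can improve unless P = NP, whereas that of the capacity constraints has an unbounded ratio.

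## 1. Introduction

In the multi-item capacitated lot-sizing problem, several items compete for one resource over a finite horizon. Known demands must be met on time, each lot incurs a set-up cost, and a plan of least set-up, production and inventory cost is sought.

Following the NP-hardness results of Bitran and Yanasse [5], Chen and Thizy ([7], theorem 1) proved that the problem is strongly NP-hard. They then ranked the Lagrangian relaxations of two of its formulations ([7], theorem 11). Their reduction from Three Partition needs numbers that grow with the instance, and it excludes no constant performance ratio.

Constant ratios have since been obtained for the variant in which one set-up serves all the items of a period [14,15]. For item-specific set-ups, the strongest negative results that we know come from network design. Even, Kortsarz and Slany [10] and Chakrabarty, Chekuri, Khanna and Korula [6] show that directed fixed-charge flow on $n$ nodes cannot be approximated within $2^{(\log n)^{1-\eta}}$ unless NP has quasi-polynomial algorithms. A standard transformation [1] carries this over to lot-sizing. The gap proved in [6] is at most of the order of the fourth root of the largest capacity. Chen, Li and Liang [8] study fixed charge transportation, which corresponds to lot-sizing with all demands due in the last period. They exclude an approximation scheme even for unit fixed costs, under randomized reductions.

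On the positive side, Balinski's linearization [4] loses at most a factor $C$ when the data are integers and no capacity exceeds $C$. We prove that this factor is optimal:

- For every fixed $C\ge2$, no polynomial algorithm has a constant ratio below $C$ unless P = NP. Thus the problem is polynomial for capacity 1, has best ratio 2 for capacity 2, best ratio 3 for capacity 3, and so on.
- The same limit applies to lower bounds computable in polynomial time. Exactly two of the relaxations of [7] attain it.
- Under a stronger complexity assumption, the factor $C$ remains optimal when $C$ grows as fast as the hardness factors of [6,10].

The proof uses several known ideas. Labels of a two-prover game are represented by fixed-charge arcs, as in [6,10]. The game is played one coordinate at a time, as in the multilayered construction of Dinur, Guruswami, Khot and Regev [9]. Variables are replaced by sparse graphs of copies [18], and we use the classical fact that small subgraphs of a sparse random graph are nearly forests (see, for example, [2]). Sharp or nearly sharp dependence on the degree has been obtained for Min-Rep and binary constraint satisfaction, for large degrees, by sampling constraints at random [12,13,16,17]. Our contribution is an arrangement in which almost every set-up of a cheap plan serves a single unit when the game has small value. This gives the exact constant for every $C$, without randomization.

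Section 2 states the model. Section 3 proves the main theorem. Section 4 applies it to the relaxations, and section 5 treats growing capacities, concave costs and network problems.

## 2. Formulation of the problem

We follow the notation of [7]. There are $I$ items and $T$ periods, and the problem is:

$$\mathbf P:\quad v(P)=\min\sum_{i=1}^I\sum_{t=1}^T\,(p_{it}x_{it}+s_{it}y_{it}+h_{it}z_{it})\tag{1}$$

subject to

$$z_{it}=z_{i,t-1}+x_{it}-d_{it}\qquad\text{for all }i,t,\tag{2}$$

$$\sum_{i=1}^I a_ix_{it}\le c_t\qquad\text{for all }t,\tag{3}$$

$$x_{it}\le d_{itT}\,y_{it}\qquad\text{for all }i,t,\tag{4}$$

$$x_{it}\ge0,\quad z_{it}\ge0,\quad z_{i0}=z_{iT}=0\qquad\text{for all }i,t,\tag{5}$$

$$y_{it}\in\{0,1\}\qquad\text{for all }i,t.\tag{6}$$

Here $x_{it}$, $y_{it}$ and $z_{it}$ are the production, set-up and inventory variables, with costs $p_{it}$, $s_{it}$ and $h_{it}$. The demand is $d_{it}$, and $d_{it\tau}=d_{it}+\dots+d_{i\tau}$. A unit of item $i$ absorbs $a_i$ units of the capacity $c_t$.

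For a positive integer $C$, let $\mathcal P(C)$ be the class of feasible instances in which:

- the costs are non-negative rationals;
- the $a_i$ are positive integers, and the $d_{it}$ and $c_t$ are non-negative integers;
- $c_t\le C$ for all $t$.

A *plan* is a solution of (2) and (4)–(6). It is *$\theta$-feasible* if it satisfies (3) with $c_t$ replaced by $(1+\theta)c_t$, and *feasible* if this holds for $\theta=0$. Production quantities need not be integers. Logarithms are in base 2.

## 3. Problem complexity

**THEOREM 1**

(a) For every $C\ge1$ and every instance of $\mathcal P(C)$, a feasible plan of cost at most $C\,v(P)$ can be found in polynomial time.

(b) For every integer $C\ge2$ and every $0<\varepsilon<1$, there are constants $M$ and $\theta>0$ such that, given an instance of $\mathcal P(C)$ and a positive integer $B$, it is NP-hard to distinguish between the following cases:

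- $v(P)\le B$;
- every $\theta$-feasible plan costs more than $(1-\varepsilon)CB$.

This holds even if $c_t=C$, $a_i=1$, $p_{it}=h_{it}=0$ and $s_{it}\in\{0,1,M\}$ for all $i$ and $t$, and each item has a single demand, of 1 or $C$ units, due in the last period.

Part (a) is classical, and we recall its proof in section 3.1. Sections 3.2–3.6 prove part (b).

### 3.1. THE LINEARIZED PROBLEM

Let $\bar P$ be the linear program

$$v(\bar P)=\min\sum_{i,t}\Big(\big(p_{it}+\frac{a_is_{it}}{C}\big)x_{it}+h_{it}z_{it}\Big)\quad\text{subject to (2), (3), (5).}$$

Constraints (3)–(6) imply $y_{it}\ge a_ix_{it}/C$, so $v(\bar P)\le v(P)$.

In the variables $a_ix_{it}$ and $a_iz_{it}$, $\bar P$ is a minimum cost flow problem with integer demands and capacities. We can therefore find an optimal solution in which every $a_ix_{it}$ is an integer. Set $y_{it}=1$ exactly when $x_{it}>0$. Each such set-up was charged at least $s_{it}/C$ in $\bar P$, so the resulting plan costs at most $C\,v(\bar P)$. This proves part (a), and also

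$$v(\bar P)\le v(P)\le C\,v(\bar P).\tag{7}$$

### 3.2. A TWO-PROVER GAME

A *game* consists of a finite set $V$ of questions, a finite set $\Sigma$ of labels, permutations $\sigma_1,\dots,\sigma_\Delta$ of $V$, and a map $\pi_{q,\alpha}:\Sigma\to\Sigma$ for each $q\in V$ and each *color* $\alpha\in\{1,\dots,\Delta\}$. Its *value* is the maximum, over all $f,g:V\to\Sigma$, of the fraction of pairs $(q,\alpha)$ such that

$$\pi_{q,\alpha}(f(q))=g(\sigma_\alpha(q)).\tag{8}$$

**LEMMA 1** [3,11,19]

For $0<\delta\le1/2$, a 3-CNF formula of size $n$ can be transformed in time $n^{O(\log(1/\delta))}$ into a game whose value is 1 if the formula is satisfiable and at most $\delta$ otherwise. The numbers $\Delta$ and $|\Sigma|$ depend only on $\delta$ and are at most $\delta^{-O(1)}$.

*Proof*

We use the PCP theorem [3] and the parallel repetition theorem [19] in the regular form given by Feige [11]. There is an absolute constant $\beta<1$ such that, for every $r\ge1$, the following can be built in time $n^{O(r)}$: a bipartite graph with left degree $3^r$ and right degree $5^r$, and for each edge a map from $7^r$ left labels to $2^r$ right labels. If the formula is satisfiable, some labeling agrees with all the maps. Otherwise, no labeling agrees with more than a fraction $\beta^r$ of them. Take the least $r$ with $\beta^r\le\delta$.

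Replace each vertex by as many copies as its degree, and each edge by all the edges between copies of its ends, with the same map. The value is unchanged, because choosing a random copy of each vertex turns a labeling of the copies into a labeling of the original graph with the same expected value.

The new graph is regular of degree $\Delta=15^r$, so it splits into $\Delta$ perfect matchings. Identify both sides with one set $V$, let the matchings define the $\sigma_\alpha$, and regard the right labels as a subset of the left labels. □

We now fix the parameters of the reduction, in this order:

$$k=\lceil4/\varepsilon\rceil,\qquad \ell=(k+1)^2,\qquad \gamma=(40\ell C)^{-(k+1)},\qquad K=\frac{4k\ell C^\ell}{\gamma},\qquad \delta=\frac1{4k\ell K^2C^\ell}.\tag{9}$$

We apply lemma 1 with this $\delta$, and put

$$R=2k\Delta^{2k},\qquad M=C\ell,\qquad \theta=\frac1{4k\ell|\Sigma|^k}.\tag{10}$$

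All these numbers depend only on $C$ and $\varepsilon$.

### 3.3. A SPARSE LAYERED GRAPH

A *template* is a directed graph with $\ell$ layers of $R$ vertices each. The arcs from one layer to the next form $C$ perfect matchings, and parallel arcs are regarded as distinct. The layers are grouped into *stages* $0,1,\dots,k$, each made of $k+1$ consecutive layers. An arc is *inner* if its ends lie in the same stage, and *crossing* otherwise. Each crossing arc has a color in $\{1,\dots,\Delta\}$.

A *traversal* is a path from the first layer to the last. There are $RC^{\ell-1}$ traversals. Each has $k$ inner arcs in every stage, and $k$ crossing arcs, whose colors form its *color sequence*.

**LEMMA 2**

Choose the matchings and the colors uniformly and independently. With probability at least $1/2$, the template has both of the following properties:

(i) every set $U$ of at most $\gamma R$ vertices spans at most $(1+1/k)|U|$ arcs;

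(ii) every color sequence belongs to at most a fraction $2\Delta^{-k}$ of the traversals.

*Proof*

Let $1\le u\le\gamma R$ and $m=\lfloor(1+1/k)u\rfloor+1$. At most $Cu$ arcs have their tail in a given set $U$ of size $u$. Any $m$ of them, specified by their tails and matchings, all have their heads in $U$ with probability at most $(u/R)^m$. Since $eCu/R\le eC\gamma\le(40\ell C)^{-k}$ and $m\ge u+u/k$, the probability that (i) fails for some set of size $u$ is at most

$$\binom{\ell R}{u}\binom{Cu}{m}\Big(\frac uR\Big)^m\le\Big(\frac{e\ell R}{u}\Big)^u\Big(\frac{eCu}{R}\Big)^m\le\Big(\frac{e^2\ell C}{40\ell C}\Big)^u\le5^{-u}.$$

Summing over $u$ shows that (i) fails with probability at most $1/4$.

Now fix a color sequence, and let $X$ count the traversals that have it. For any choice of the matchings, the mean of $X$ is $\mu=RC^{\ell-1}\Delta^{-k}$. An arc lies on $C^{\ell-2}$ traversals, so a traversal shares a crossing arc with at most $kC^{\ell-2}$ traversals, itself included. Traversals with no common crossing arc have independent color sequences. Hence the variance of $X$ is at most $kC^{\ell-2}\mu$, and Chebyshev's inequality gives

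$$\Pr(X>2\mu)\le \frac{k\Delta^k}{RC}.$$

Summing over the $\Delta^k$ sequences shows that (ii) fails with probability at most $1/(2C)\le1/4$. □

Fix a template $H$ with properties (i) and (ii). It has constant size and does not depend on the formula, so it can be found by enumeration.

### 3.4. THE LOT-SIZING INSTANCE

A *site* is a pair $(w,\mathbf q)$, where $w$ is a vertex of $H$ and $\mathbf q\in V^k$. A *hub* over this site is a triple $(w,\mathbf q,\boldsymbol\lambda)$ with $\boldsymbol\lambda\in\Sigma^k$. Sites and hubs inherit the layer and the stage of $w$.

For each arc $(w,w')$ of $H$ and each $\mathbf q$, we draw an arc from the site $(w,\mathbf q)$ to a site $(w',\mathbf q')$. Over this arc we draw, for each $\boldsymbol\lambda$, a *link* from the hub $(w,\mathbf q,\boldsymbol\lambda)$ to a hub $(w',\mathbf q',\boldsymbol\lambda')$. The heads are defined as follows:

- if $(w,w')$ is inner, then $\mathbf q'=\mathbf q$ and $\boldsymbol\lambda'=\boldsymbol\lambda$;
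- if $(w,w')$ crosses into stage $j$ and has color $\alpha$, then only the $j$th coordinates change:

$$q'_j=\sigma_\alpha(q_j),\qquad \lambda'_j=\pi_{q_j,\alpha}(\lambda_j).\tag{11}$$

Exactly $C$ links leave each hub outside the last layer. Since each map $\mathbf q\mapsto\mathbf q'$ is a bijection, exactly $C$ arcs enter each site outside the first layer. Let

$$Q=R|V|^k,\qquad B=\ell Q$$

be the number of sites in one layer and in all layers, respectively.

Each hub $\omega$ receives two periods, an *entry* $\omega^-$ and an *exit* $\omega^+$. Thus $T=2\ell Q|\Sigma|^k$. The periods are ordered arbitrarily and all have capacity $C$. We take $a_i=1$ and $p_{it}=h_{it}=0$, and all demands fall in the last period. Table 1 lists the items. Every set-up not shown there costs $M$.

**Table 1.** Items of the instance

| One item for each | Demand | Set-up cost 0 in | Set-up cost 1 in |
|---|---|---|---|
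| hub $\omega$ | $C$ | $\omega^-$ | $\omega^+$ |
| link from $\omega_1$ to $\omega_2$ | $1$ | $\omega_1^+$ and $\omega_2^-$ | none |
| site of the first layer (*source item*) | $C$ | $\omega^-$, for every hub $\omega$ over the site | none |

The total demand is $CT-CQ|\Sigma|^k+CQ\le CT$, so the instance is feasible. It has the form stated in theorem 1(b) and is built in polynomial time.

The source items displace hub items into exit periods. These displace link items into the next layer, and so on, until $CQ$ units have reached the idle exits of the last layer. A set-up of cost 1 lets up to $C$ units pass through a hub. We show that full lots are possible when the game has value 1, and that about one set-up per unit and per layer is needed when its value is small.

### 3.5. GAMES OF VALUE ONE

**LEMMA 3**

If the game has value 1, then $v(P)\le B$. This holds for any template.

*Proof*

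Let $f$ and $g$ satisfy all the equations (8). Over each site $(w,\mathbf q)$ of stage $j$, *select* the hub with

$$\lambda_m=g(q_m)\ \text{ for }m\le j,\qquad \lambda_m=f(q_m)\ \text{ for }m>j.$$

By (8) and (11), a link leaving a selected hub enters a selected hub. Each selected hub outside the first layer therefore receives exactly $C$ links from selected hubs.

Produce each item in one lot, as follows:

- a source item in the entry of the selected hub over its site;
- a hub item in the exit of its hub if the hub is selected, and in the entry otherwise;
- a link item in the entry of its head if its tail is selected, and in the exit of its tail otherwise.

The entry of a selected hub holds one source item or $C$ link items, and its exit holds the hub item. The entry of any other hub holds the hub item, and its exit holds at most $C$ link items. The plan is feasible, and it costs 1 for each site. □

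### 3.6. GAMES OF SMALL VALUE

Suppose that the game has value at most $\delta$, and consider any $\theta$-feasible plan. Call a hub *open* if its item is set up in its exit period. Let $\Omega$ be the set of open hubs and $b$ the number of set-ups of cost $M$. The plan costs $|\Omega|+Mb$. We may assume that

$$|\Omega|\le CB,\tag{12}$$

since otherwise there is nothing to prove. A *chain* is a path of links from the first layer to the last.

**LEMMA 4**

There is a family of at least $(1-\frac1{2k})CQ-Cb$ chains such that all their hubs are open, no two share a link, and at most $C$ start over any one site.

*Proof*

Build a network whose nodes are an origin $o$, the source items and the periods. It has the following arcs:

- from $o$ to each source item, with capacity $C$;
- from each source item to the entry of every hub over its site, with capacity $C$;
- from $\omega^-$ to $\omega^+$ for each open hub $\omega$, with capacity $C$;
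- from $\omega_1^+$ to $\omega_2^-$ for each link from $\omega_1$ to $\omega_2$, with capacity 1.

The exits of the last layer are the *terminals*.

Each arc of the last three kinds corresponds to an item. Give it a weight equal to the quantity of that item produced in the period at its head. Give the arc from $o$ to a source item the total weight leaving that item. No weight exceeds the capacity of its arc. Write $\mathrm{in}(\cdot)$ and $\mathrm{out}(\cdot)$ for the total weights entering and leaving a node.

Call production *stray* if its set-up costs $M$. No demand exceeds $C$, so there are at most $Cb$ stray units.

To each non-terminal period $t$ we attach items of total demand $C$: to an entry, the item of its hub; to an exit, the items of the $C$ links leaving its hub. Let $\zeta_t$ be the stray production of these items. The quantity of them produced in $t$ itself is $C-\mathrm{out}(t)-\zeta_t$. Other items use at least $\mathrm{in}(t)$ units of the same period. Since the plan is $\theta$-feasible,

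$$\mathrm{out}(t)-\mathrm{in}(t)\ge-\theta C-\zeta_t.$$

The source items are balanced, and $\mathrm{out}(o)$ is $CQ$ minus their stray production.

Let $Z$ be any set of nodes containing $o$ and no terminal. Summing $\mathrm{out}-\mathrm{in}$ over $Z$, we see that the arcs leaving $Z$ have total weight, and hence capacity, at least

$$CQ-Cb-\theta CT=\Big(1-\frac1{2k}\Big)CQ-Cb.$$

By the max-flow min-cut theorem, there is an integer flow of at least this value from $o$ to the terminals. Its decomposition into unit paths gives the required chains. □

For a stage $j$ and vectors $\mathbf q$ and $\boldsymbol\lambda$, let

$$\Omega(j,\mathbf q,\boldsymbol\lambda)=\{w\text{ in stage }j:\ (w,\mathbf q,\boldsymbol\lambda)\in\Omega\}.$$

The sizes of these sets add up to $|\Omega|$. The triple $(j,\mathbf q,\boldsymbol\lambda)$ is *popular* if its set has more than $\gamma R$ elements. The pair $(j,\mathbf q)$ is *crowded* if it belongs to more than $K$ popular triples.

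A *route* is a path of arcs between sites from the first layer to the last. It is specified by a traversal of $H$ and an initial vector $\mathbf q^0$, so there are $QC^{\ell-1}$ routes. Within stage $j$, a route has a constant vector $\mathbf q^j$, and a chain over it has a constant triple $(j,\mathbf q^j,\boldsymbol\lambda^j)$.

A route is *exceptional* if one of its pairs $(j,\mathbf q^j)$ is crowded, or if some chain over it has popular triples in two different stages.

**LEMMA 5**

There are at most $Q/(2k)$ exceptional routes.

*Proof*

Choose a route uniformly at random. By (12), there are at most $C\ell|V|^k/\gamma$ popular triples, and so at most $C\ell|V|^k/(\gamma K)$ crowded pairs. Each $\mathbf q^j$ is uniform on $V^k$, because for a fixed traversal it is a bijective function of $\mathbf q^0$. Hence the route meets a crowded pair with probability at most

$$\frac{C\ell}{\gamma K}=\frac1{4kC^{\ell-1}}.\tag{13}$$

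For $j<j'$, let $E_{jj'}$ be the event that neither $(j,\mathbf q^j)$ nor $(j',\mathbf q^{j'})$ is crowded, and that some chain over the route has popular triples in stages $j$ and $j'$. By (11), this event depends only on $\mathbf q^0$ and the color sequence $(\alpha_1,\dots,\alpha_k)$, which are independent. By property (ii), its probability is at most twice its probability under a uniform color sequence. We now bound the latter.

Put $m=j+1$, and condition on all coordinates of $\mathbf q^0$ and of the color sequence except the $m$th. The pair $(q,\alpha)=(q^0_m,\alpha_m)$ remains uniform. The $m$th coordinate of $\mathbf q^j$ is $q$, that of $\mathbf q^{j'}$ is $q'=\sigma_\alpha(q)$, and the other coordinates of both vectors are fixed. Thus $\mathbf q^j$ is a function of $q$ alone, and $\mathbf q^{j'}$ is a function of $q'$ alone.

Let $\Lambda(q)$ be the set of $m$th coordinates of the vectors $\boldsymbol\lambda$ for which $(j,\mathbf q^j,\boldsymbol\lambda)$ is popular, or the empty set if $(j,\mathbf q^j)$ is crowded. Define $\Lambda'(q')$ in the same way from $(j',\mathbf q^{j'})$. These sets have at most $K$ elements. Every chain over the route satisfies $\lambda^{j'}_m=\pi_{q,\alpha}(\lambda^j_m)$. Therefore $E_{jj'}$ implies

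$$\pi_{q,\alpha}(\Lambda(q))\cap\Lambda'(\sigma_\alpha(q))\ne\emptyset.\tag{14}$$

Choose each $f(q)$ from $\Lambda(q)$ and each $g(q')$ from $\Lambda'(q')$, uniformly and independently, using an arbitrary label when the set is empty. A pair $(q,\alpha)$ that satisfies (14) then satisfies (8) with probability at least $K^{-2}$. Since the game has value at most $\delta$, at most a fraction $K^2\delta$ of the pairs satisfy (14).

It follows that $\Pr(E_{jj'})\le2K^2\delta$ for a random route. The sum over all $j<j'$ is at most

$$k(k+1)K^2\delta\le\ell K^2\delta=\frac1{4kC^\ell}.\tag{15}$$

By (13) and (15), at most a fraction $1/(2kC^{\ell-1})$ of the $QC^{\ell-1}$ routes are exceptional. □

*Proof of theorem 1(b)*

At most $C$ of the chains of lemma 4 lie over any one route, since such chains start over the same site. By lemma 5, at least $(1-1/k)CQ-Cb$ of them lie over routes that are not exceptional.

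Call a link *sparse* if it lies over an inner arc, both its ends are open, and their common triple is not popular. Each chain just counted has a popular triple in at most one of its $k+1$ stages, so it contains at least $k^2$ sparse links.

The sparse links with a given triple $(j,\mathbf q,\boldsymbol\lambda)$ correspond one-to-one to the arcs of $H$ spanned by $\Omega(j,\mathbf q,\boldsymbol\lambda)$, a set of at most $\gamma R$ vertices. By property (i), there are at most $(1+1/k)|\Omega|$ sparse links in all. The chains share no link, and so

$$k^2\Big(\big(1-\tfrac1k\big)CQ-Cb\Big)\le\big(1+\tfrac1k\big)|\Omega|.$$

Since $M\ge Ck^2$ and $B=(k+1)^2Q$, the cost of the plan satisfies

$$|\Omega|+Mb\ \ge\ \frac{k^2(k-1)}{(k+1)^3}\,CB\ \ge\ \Big(1-\frac4{k+1}\Big)CB\ >\ (1-\varepsilon)CB.$$

Together with lemmas 1 and 3, this proves the theorem. □

## 4. Relaxations of the formulation

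Let $P_2$, $P_3$ and $P_4$ be the Lagrangian relaxations of constraints (2), (3) and (4), each with optimal multipliers, and let $P_{LP}$ be the linear relaxation of $P$.

Chen and Thizy also consider the shortest path formulation $P'$. For $t\le\tau$, its variable $x_{it\tau}\ge0$ is the flow of item $i$ on an arc from node $t$ to node $\tau+1$, which stands for producing $d_{it\tau}$ in period $t$. The *path constraints* send one unit from node 1 to node $T+1$ for each item. The other constraints are (6) and

$$\sum_i\sum_{\tau\ge t}a_id_{it\tau}x_{it\tau}\le c_t,\qquad \sum_{\tau\ge t:\ d_{it\tau}>0}x_{it\tau}\le y_{it}.\tag{16}$$

Let $P'_{\rm path}$ be the Lagrangian relaxation of the path constraints. Theorem 11 of [7] states that

$$v(P_{LP})=v(P_4)\le\min\{v(P_2),v(P_3)\},\qquad \max\{v(P_2),v(P_3)\}\le v(P'_{\rm path})\le v(P).\tag{17}$$

It also states that the linear, capacity and set-up relaxations of $P'$ all have value $v(P_3)$.

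The *worst-case ratio* of a lower bound $L$ is the least $\rho$ such that $v(P)\le\rho L$ throughout $\mathcal P(C)$, or infinity if there is none.

**THEOREM 2**

Let $C\ge2$ be fixed.

(a) The worst-case ratios of $v(P_2)$ and $v(P'_{\rm path})$ are exactly $C$.

(b) The worst-case ratios of all the other relaxations above are infinite.

(c) Unless P = NP, no lower bound computable in polynomial time has a worst-case ratio below $C$.

*Proof*

(a) The constraints kept in $P_2$ imply $y_{it}\ge a_ix_{it}/C$. For any multipliers, the subproblem of $P_2$ therefore has at least the value obtained by dualizing (2) in $\bar P$. Linear programming duality gives $v(P_2)\ge v(\bar P)$. By (7) and (17), both ratios are at most $C$.

For the converse, take two periods of capacity $C$ and two items with $a_i=1$. Item 1 has demand $C$ in period 2, and item 2 has demand 1 in period 1. Let $s_{12}=1$, and let all other costs be zero. Item 1 cannot be made entirely in period 1, so $v(P)=1$. Consider the point with non-zero coordinates

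$$x_{112}=1-\frac1C,\qquad x_{111}=x_{122}=y_{12}=\frac1C,\qquad x_{212}=y_{11}=y_{21}=1.$$

It satisfies the path constraints. It is a convex combination of the two points obtained by resetting $(x_{122},y_{12})$ to $(1,1)$ and to $(0,0)$, and both of these satisfy (6) and (16). By weak duality and (17), $v(P_2)\le v(P'_{\rm path})\le1/C$.

(b) Take one item with $a_1=1$, demand $CT$ in the last period, capacities $C$, unit set-up costs and no other costs. Then $v(P)=T$. Each of the $T$ plans with a single lot costs 1, and their average satisfies (3). Hence $v(P_3)\le1$, and the remaining relaxations are no stronger.

(c) Suppose that $L\le v(P)\le(1-\varepsilon)CL$ on $\mathcal P(C)$. Then $L\le B$ in the first case of theorem 1(b), and $L>B$ in the second. □

Chen and Thizy favor $P_3$ over $P_2$ because of its accuracy when the horizon is fixed and the items are many. Theorem 2 shows that the worst-case comparison is reversed when the capacity is bounded and the horizon is not.

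## 5. Extensions

### 5.1. GROWING CAPACITIES

Let $N=I+T$.

**THEOREM 3**

Fix $0<\varepsilon<1$ and $0<\eta<1$. Unless every problem in NP has a randomized algorithm running in time $2^{(\log n)^{O(1)}}$, no polynomial algorithm attains the ratio $(1-\varepsilon)C$ on all instances with integer data and a constant capacity $C$ such that $2^{(\log N)^{1-\eta}}\le C\le N$.

*Proof*

Choose an integer $\nu$ with $(\nu+1)(1-\eta)<\nu$. Given a formula of size $n$, apply the reduction of section 3 with $\log C=\lceil\log n\rceil^\nu$, drawing the template at random.

The numbers $k$ and $\ell$ are constants. By (9), (10) and lemma 1, the numbers $1/\delta$, $\Delta$, $|\Sigma|$ and $R$ are at most $C^{O(1)}$. Thus $N$ and the running time are at most $n^{O(\log C)}=2^{O((\log n)^{\nu+1})}$. For large $n$, this gives $\log C\ge(\log N)^{1-\eta}$. Also $C\le N$, because there are at least $C$ link items.

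If the formula is satisfiable, then $v(P)\le B$ for every template, by lemma 3. If it is not, then $v(P)>(1-\varepsilon)CB$ with probability at least $1/2$, by lemma 2 and section 3.6. An algorithm with ratio $(1-\varepsilon)C$ would therefore decide satisfiability in randomized quasi-polynomial time. □

### 5.2. CONCAVE PRODUCTION COSTS

Fix a concave non-decreasing function $\phi$ on $[0,C]$, with $\phi(0)=0$ and with $\phi(1)$ and $\phi(C)$ positive and rational. Replace the term $s_{it}y_{it}$ of (1) by $s_{it}\phi(a_ix_{it})$.

**COROLLARY 1**

For fixed $C\ge2$, this problem can be approximated on $\mathcal P(C)$ within $C\phi(1)/\phi(C)$ in polynomial time, and within no smaller constant unless P = NP.

*Proof*

By concavity, $\phi(\xi)\ge\xi\phi(C)/C$ on $[0,C]$, and $\phi(\xi)\le\xi\phi(1)$ for integers $\xi$. The argument of section 3.1, with slope $\phi(C)/C$, gives the upper bound.

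In the instances of section 3.4, the plan of lemma 3 now costs $\phi(C)B$. For a game of small value, the concave objective attains its minimum at a vertex of the polytope (2), (3), (5), and these vertices are integral. Each lot then costs at least $\phi(1)s_{it}$, so the optimum exceeds $\phi(1)(1-\varepsilon)CB$. □

For example, the threshold for $\phi(\xi)=\sqrt\xi$ is $\sqrt C$.

### 5.3. NETWORK PROBLEMS

In directed fixed-charge flow, also called single-pair capacitated network design [6,10], one buys a cheapest set of arcs that supports a given integer flow value between two nodes. Fixed charge transportation is defined in [4,8]. In both problems we assume non-negative costs.

**COROLLARY 2**

Fix $C\ge2$. Unless P = NP, the best polynomial-time ratio is exactly $C$ for:

(a) directed fixed-charge flow with integer capacities at most $C$, even on acyclic networks with capacities in $\{1,C\}$ and costs in $\{0,1\}$;

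(b) fixed charge transportation with integer supplies and demands at most $C$, even without linear costs.

*Proof*

The upper bounds follow by linearization, as in section 3.1.

For (a), take the network of lemma 4 with an arc of cost 1 for every hub and all other arcs free. Merge the terminals and require a flow of $CQ$. This is feasible: the arcs between sites split into $CQ$ routes, and we can send one unit along any chain over each route. For a game of value 1, the $B$ hubs selected in lemma 3 suffice. For a game of value at most $\delta$, any solution contains $CQ$ chains with the properties of lemma 4, and the rest of section 3.6 applies with $b=0$.

For (b), regard the items of section 3.4 as sources and the periods as sinks. Balance the problem with additional unit sources whose costs are all zero. □

## 6. Conclusions

Strong NP-hardness says that the problem is difficult when its numbers are polynomially bounded. Theorem 1 shows that bounded numbers suffice and measures the difficulty exactly: for integer data and capacities at most $C$, the best polynomial-time guarantee is $C$, unless P = NP. One minimum cost flow computation attains this guarantee, both for plans and for lower bounds.

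Two questions remain open here. Our hard instances use set-up costs that vary with the item and the period, so the threshold for stationary costs may be smaller. Moreover, our bounds are tight in terms of the capacity but do not determine the best ratio in terms of $N$ alone. In particular, we do not know whether theorem 3 extends to capacities that are a fixed power of $N$.
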